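\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,hyperref}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\MP}{\mathbb{MP}}
\newcommand{\LL}{\mathbb L}
\newcommand{\COV}{\mathcal{COV}^{\phi}}
\newcommand{\COR}{\mathcal{COR}^{\phi}}
\newcommand{\sfX}{\mathsf X}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\Do}{\mathbf D_0}
\newcommand{\bI}{\mathbf I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fn}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\pr}{pr}
\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\title[Random matrices and U-statistics of growing order]{Random Matrices and U-Statistics of Growing Order, without Moments}
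\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine the limit spectrum, in the null case, of the generalized covariance and correlation matrices of $p$ variables observed $n$ times. The antisymmetric kernel may have any order $d=o(n)$ and no finite moment, and $p$ may grow at any rate. There are two critical dimensions, $\binom n{d-1}$ and $\binom nd$. Under a Lindeberg condition, each gives an affine image of the Mar\v cenko-Pastur law. For correlation matrices, we find a necessary and sufficient condition for these limits.
\end{abstract}
\maketitle

\section{Introduction}

Daniels \cite{Dan} observed that the coefficients of Pearson and Kendall come from one construction: evaluate an antisymmetric kernel on all pairs of observations of each variable, and take the cosine between the two resulting arrays. Benaych-Georges and Espana \cite{BGE} extended it to kernels $\phi$ of $d$ arguments. For $p$ variables observed $n$ times, this gives a $p\times p$ matrix of U-statistics. Its \emph{empirical spectral distribution} (the probability measure with mass $1/p$ at each eigenvalue) for independent variables is the benchmark against which dependence is detected.

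When $p$ is proportional to $n$, the limit was found by Mar\v cenko and Pastur (MP) \cite{MP} for sample covariances, and by Bandeira, Lodhia and Rigollet \cite{BLR} for Kendall's $\tau$. The main theorem of \cite{BGE} unifies these results: if $d$ is fixed, $p/n$ converges and $\phi$ has a bounded moment of order $2d+4$, the limit is an affine image of an MP law. For $d\ge3$ this limit is a Dirac mass, and larger dimensions are left open there. For $d=2$ and bounded kernels, Bousseyroux, Espana and Smerlak \cite{BES} found a second MP law when $p$ has order $n^2$.

Heavy tails and growing orders have been studied in neighbouring models. Infinite variance changes the limit for sample covariance matrices \cite{BDG,BGCD} and for Pearson matrices \cite{HY}; for the latter, the MP case is characterized in \cite{DH}. The paper \cite{BGCD} also covers localized vectors with exchangeable coordinates. For the product kernel $x_1\cdots x_d$, the MP law holds for $d=o(\sqrt n)$ under a fourth moment \cite{BVZ,Yas}, and for $d=o(n)$ when the data are random signs (a result of Yaskov, recalled in \cite[Th.~1.2]{CM}).

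Here we remove the moment hypothesis of \cite{BGE} and its restriction on $p$, and we allow any $d=o(n)$. The limit depends only on two norms and on the largest coordinates of an array attached to a typical variable. The difficulty is that this array is invariant in law only under relabellings of the $n$ observations. Its coordinates are not exchangeable, and its quadratic forms need not concentrate as the usual criteria \cite{BZ,Yas} require, even when the limit is an MP law. We replace concentration by a fourth moment inequality on the symmetric group.

\section{Main result}

Let $\mathcal S$ be a measurable space and let $\phi:\mathcal S^d\to\R$ be measurable and \emph{antisymmetric}: it changes sign when two arguments are swapped. Given samples $\sfX(1),\dots,\sfX(p)\in\mathcal S^n$, write $\sfX_I(l)=(\sfX_{i_1}(l),\dots,\sfX_{i_d}(l))$ for $I=\{i_1<\dots<i_d\}\subset[n]=\{1,\dots,n\}$. The matrices of \cite{BGE} are
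\[
\COV_{lj}=\binom nd^{-1}\sum_{|I|=d}\phi(\sfX_I(l))\phi(\sfX_I(j)),\qquad
\COR_{lj}=\frac{\COV_{lj}}{(\COV_{ll}\,\COV_{jj})^{1/2}},
\]
where we set $0/0=0$. Let $M$ be one of them and $\mu_M$ its empirical spectral distribution.

Let $\Lambda^k$ be the space of antisymmetric functions $w:[n]^k\to\R$. The values $w_I$ on increasing tuples identify it with the Euclidean space $\R^{\binom nk}$. Then $M=[\ip{v_l}{v_j}]_{l,j\le p}$, where
\[
v_l=\binom nd^{-1/2}\big(\phi(\sfX_I(l))\big)_{|I|=d}\in\Lambda^d\qquad\text{if }M=\COV,
\]
and where each nonzero $v_l$ is divided by its norm if $M=\COR$. Define $\partial:\Lambda^k\to\Lambda^{k-1}$ by
\[
\partial w(i_2,\dots,i_k)=n^{-1/2}\sum_{i=1}^nw(i,i_2,\dots,i_k),
\]
and let $P$ be the orthogonal projection onto its kernel $Z_k$.

A \emph{profile} is a triple $(b,m,a)$ with $b\ge0$, $a_1\ge a_2\ge\dots\ge0$ and $\sum_ja_j\le m<\infty$. Profiles carry the topology of coordinatewise convergence. For $b\ge0$ and a vector $w$, we set $\pr(b,w)=(b,\|w\|^2,a)$, where $a$ lists the squared coordinates of $w$ in decreasing order, followed by zeros.

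We now define the limit laws. Let $q\ge0$, $s>0$, and let $(b,m,a)$ be a random profile with law $\nu$. Given a law $\rho$ on $[0,1]$, let $r_0,r_1,\dots$ be i.i.d.\ with law $\rho$, independent of the profile, and put
\begin{equation}\label{QT}
g=m-\sum_{j\ge1}a_j,\qquad Q=g\E r_0+\sum_{j\ge1}a_jr_j,\qquad T=s+b+Q.
\end{equation}
There is exactly one $\rho$ such that, for all Lipschitz functions $F$,
\begin{equation}\label{fix}
\E[(1-r_0)F(r_0)]=q\E\Big[\frac1T\Big(gr_0F(r_0)+\sum_{j\ge1}a_jr_jF\big(r_j-a_jr_j^2/T\big)\Big)\Big],
\end{equation}
and exactly one probability measure $\LL_q^\nu$ on $[0,\infty)$ such that, with this $\rho$,
\begin{equation}\label{stj}
\int\frac{\LL_q^\nu(\ud x)}{s+x}=\E\frac1T\qquad\text{for all }s>0.
\end{equation}
This is proved in Section \ref{laws}. If $\nu$ is the Dirac mass at $(b,\alpha,0)$, then $\LL_q^\nu$ is the image $\MP_q^{\alpha,b}$ of the MP law by $x\mapsto\alpha x+b$.

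Below, $d$, $p$, $\mathcal S$, $\phi$ and the law of the data may all depend on $n$, and $n\to\infty$. Up to extraction, $p$ is in one of three regimes, where $q\in[0,\infty)$:
\begin{itemize}
\item[(A)] $p/\binom n{d-1}\to q$;
\item[(B)] $p/\binom n{d-1}\to\infty$ and $p/\binom nd\to q$;
\item[(C)] $p/\binom nd\to\infty$.
\end{itemize}

\begin{Th}\label{main}
Suppose that $2\le d=o(n)$, that $p\to\infty$, and that $\sfX(1),\dots,\sfX(p)$ are independent, each with exchangeable coordinates. Let $\phi$ be any measurable antisymmetric kernel, let $M$ be $\COV$ or $\COR$, and let $v=v_L$, with $L$ uniform on $[p]$ and independent of the data.
\begin{itemize}
\item In regime {\rm(A)}, if the law of $\pr(\|Pv\|^2,\partial v)$ tends to $\nu$, then $\mu_M\to\LL_q^\nu$.
\item In regime {\rm(B)}, if the law of $\pr(0,Pv)$ tends to $\nu$, then $\mu_M\to\LL_q^\nu$.
\item In regime {\rm(C)}, $\mu_M\to\delta_0$.
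\end{itemize}
The convergence is weak, in probability. It is almost sure if $p/\log n\to\infty$.
\end{Th}

\begin{cor}\label{lind}
Let $2\le d=o(n)$ and let the $\sfX_i(l)$ be i.i.d. Set $\psi(x_2,\dots,x_d)=\E\phi(\sfX_1(1),x_2,\dots,x_d)$. Suppose that, with expectations taken over independent copies of $\sfX_1(1)$,
\begin{equation}\label{lindeberg}
\E\phi^2\to\beta\in(0,\infty),\qquad d\E\psi^2\to\alpha,\qquad
\E\big[\phi^2\mathbf 1_{\phi^2>\eps n/d}\big]\to0\quad\text{for all }\eps>0.
\end{equation}
Then $\mu_{\COV}$ converges weakly in probability to $\MP_q^{\alpha,\beta-\alpha}$ in regime {\rm(A)} and to $\MP_q^{\beta-\alpha,0}$ in regime {\rm(B)}. For $\COR$, the limits are $\MP_q^{t,1-t}$ and $\MP_q^{1-t,0}$, with $t=\alpha/\beta$.
\end{cor}

\begin{cor}\label{iff}
In the setting of Theorem \ref{main}, let $M=\COR$, $\mathbb P(v=0)\to0$, $q>0$ and $t\in[0,1]$. With all limits in probability,
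\begin{align*}
\text{in regime {\rm(A)},}&\quad\mu_M\to\MP_q^{t,1-t}\iff\|\partial v\|^2\to t\text{ and }\|\partial v\|_\infty\to0;\\
\text{in regime {\rm(B)},}&\quad\mu_M\to\MP_q^{t,0}\iff\|Pv\|^2\to t\text{ and }\|Pv\|_\infty\to0.
\end{align*}
\end{cor}

\begin{rmk}
Corollary \ref{lind} contains \cite[Th.~2.1]{BGE}. The last condition in \eqref{lindeberg} holds whenever $\phi^2$ is uniformly integrable, for instance for a fixed square integrable kernel and a fixed law. For $d=2$, our $\alpha$ is that of \cite{BGE}. For $d\ge3$, the range $p=O(n)$ lies in regime (A) with $q=0$, where the limit is $\delta_\beta$ whatever the limit points of $d\E\psi^2\le\E\phi^2$. The law of \cite{BES} is regime (B) with $d=2$ and $\phi$ bounded.
\end{rmk}

\begin{rmk}
For $M=\COR$, the profiles lie in the compact set $\{b+m\le1\}$. So the hypotheses on $p$ and $\nu$ always hold along subsequences, and Theorem \ref{main} describes every limit point of $\mu_M$.
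\end{rmk}

\begin{rmk}\label{ex}
Here are three examples with i.i.d.\ data.

(a) Take $\phi=\prod_{i<j}\operatorname{sgn}(x_j-x_i)$, with $d$ fixed and atomless real data. Up to sign, $\psi$ is the alternating sum of $d$ uniform spacings. These have second moments $2/(d(d+1))$ and cross moments $1/(d(d+1))$. So $t=d/(d+1)$ for even $d$ and $t=1$ for odd $d$.

(b) Let $\phi$ be the signed area of a triangle in $\R^2$. Let the observations be $(x_i,y_i)$, where $x_i$ has \emph{any} atomless law and $y_i$ is an independent standard Gaussian. For $M=\COR$, we have $\partial v=\pm\hat x\wedge\hat y$, where $\hat x,\hat y$ come from orthonormalizing $\mathbf 1,x,y\in\R^n$. Thus $\|\partial v\|=1$ and $\|\partial v\|_\infty\le2\|\hat y\|_\infty\to0$, and the limit for $p\sim q\binom n2$ is $\MP_q$. Quadratic forms need not concentrate here: if one $x_i$ dominates all others, $\sum_{I\subset[\lfloor n/2\rfloor]}(\partial v)_I^2$ is close to $0$ or to $1/2$ according to its position.

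(c) Take $\phi(x,y)=\mathbf 1_{x\ne y}/(x-y)$, uniform data on $[0,1]$, and $M=\COR$. The numbers $n^2|x_i-x_j|$, $i<j$, converge to a unit Poisson process $(\Gamma_j)$ \cite{SB}. Those larger than $A$ contribute at most $1/A$ in mean to the sum of inverse squares. Hence $\|\partial v\|\to0$, and $\pr(0,Pv)$ tends in law to $(0,1,(\Gamma_j^{-2}/\sum_i\Gamma_i^{-2})_j)$. The limit is $\delta_1$ for $p\sim qn$. For $p\sim q\binom n2$, $q>0$, it exists and is not $\MP_q$.
\end{rmk}

\begin{rmk}
The condition $d=o(n)$ is sharp. Let $d/n\to\gamma\in(0,1)$. Attach an independent fair sign to each observation, and multiply the kernel of Remark \ref{ex}(a) by the signs of its $d$ arguments. Then $\|v\|=1$ and $\E\|\partial v\|^2=d/n$. In regime (A), any limit point $\nu$ therefore satisfies $\LL_q^\nu(\{0\})\le\nu(b=0)\le\gamma$, by \eqref{stj}. But $M$ has rank at most $\binom nd\sim p(1-\gamma)/(\gamma q)$, so the conclusion of the theorem fails for $q>1/\gamma$.
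\end{rmk}

\begin{rmk}
The proof shows that one can shuffle all the coordinates of each $\partial v_l$ (or $Pv_l$), and give them independent signs, without changing the limit. The new ingredient is Lemma \ref{key}. The splitting \eqref{hodge} is a sample version of the Hoeffding decomposition used in \cite{BLR,BGE}, and the rank argument in regime (B) follows \cite{BES}. When $b=0$, the shuffled model is of the type treated by moments in \cite{BGCD}. Poisson fixed point equations like the one in Section \ref{laws} are familiar for heavy-tailed matrices \cite{BCC}.
\end{rmk}

\section{Proofs}

\subsection{Notation}
We write $u\otimes u=uu^{\mathsf T}$, and $\Do(B)$ for the matrix $B$ with its diagonal erased. The operator and Frobenius norms are $\|B\|$ and $\Fn B$.

For $u\in\R^n$, let $\iota_uw=\sum_iu_iw(i,\cdot)$. Its adjoint is the exterior product with $u$, and we have the usual relations
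\begin{equation}\label{car}
\iota_u\iota_u=0,\qquad\iota_u\iota_u^*+\iota_u^*\iota_u=\|u\|^2\bI,\qquad\text{hence}\quad\|\iota_uw\|\le\|u\|\,\|w\|.
\end{equation}
The map $\partial$ is $\iota_u$ for $u=\mathbf 1/\sqrt n$. So $\partial\Lambda^k\subset Z_{k-1}$, $P=\bI-\partial^*\partial$, the diagonal entries of $P$ on $\Lambda^k$ equal $1-k/n$, and
\begin{equation}\label{hodge}
\ip w{w'}=\ip{\partial w}{\partial w'}+\ip{Pw}{Pw'}.
\end{equation}
The symmetric group $\Sn$ acts on $\Lambda^k$ by relabelling. It acts by signed permutations of the coordinates, and commutes with $\partial$ and $P$. The space $Z_k$ is the $k$th exterior power of $\mathbf 1^\perp$. It has dimension $\binom{n-1}k$ and is irreducible \cite[Prop.~3.12]{FH}. A random vector is \emph{invariant} if its law is preserved by $\Sn$. By exchangeability, each $v_l$ is invariant.

Given $b_1,\dots,b_p\ge0$, vectors $w_1,\dots,w_p$ and $s>0$, we set
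\begin{gather*}
G(w)=\Diag(b_1,\dots,b_p)+[\ip{w_l}{w_j}]_{l,j\le p},\\
R_l=\Big(\bI+\sum_{j\ne l}\frac{w_j\otimes w_j}{s+b_j}\Big)^{-1},\qquad T_l=s+b_l+\ip{w_l}{R_lw_l}.
\end{gather*}
If $G^{(l)}$ is $G=G(w)$ without row and column $l$, the formulas of Schur and Woodbury give
\begin{equation}\label{schur}
\det(s+G)=T_l\det(s+G^{(l)}),\qquad((s+G)^{-1})_{ll}=1/T_l.
\end{equation}

\subsection{Proof of Theorem \ref{main}}
The argument rests on Lemmas \ref{key}, \ref{laplace} and \ref{shuffled}, whose proofs come afterwards.

Regime (C) is immediate, since $M$ has rank at most $\binom nd$. Changing one $\sfX(l)$ changes $M$ by a matrix of rank at most $2$. By \eqref{approx} and McDiarmid's inequality, $\mu_M((-\infty,x])$ deviates from its mean by more than $\eps$ with probability at most $2e^{-p\eps^2/2}$. So it suffices to find the limit of $\E\mu_M$. From here on, we do not use that $p\to\infty$.

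Put
\[
(k,b_l,w_l)=(d-1,\|Pv_l\|^2,\partial v_l)\ \text{ in (A)},\qquad(k,b_l,w_l)=(d,0,Pv_l)\ \text{ in (B)},
\]
and $N=\binom nk\ge n$. Then $w_l\in Z_k$ and $p/N\to q$. The letter $C$ denotes constants depending only on $s$ and $\sup p/N$.

Let $K=(n/d)^{1/8}\to\infty$, and replace $v_l$ by $0$ whenever $b_l+\|w_l\|^2>K$. This preserves independence and invariance. By tightness, the expected proportion of such $l$ tends to $0$. So neither $\nu$ nor, by \eqref{approx}, the limit of $\E\mu_M$ is affected. We thus assume $b_l+\|w_l\|^2\le K$.

Next, we may replace $M$ by $G(w)$, by \eqref{hodge} and \eqref{approx}. Indeed, in regime (B) the difference has rank at most $\binom n{d-1}=o(p)$. In regime (A) it is $\Do([\ip{Pv_l}{Pv_j}])$, and Lemma \ref{dim} applied in $Z_d$ gives
\[
\frac1p\E\Fn{M-G(w)}^2\le pK^2\Big/\binom{n-1}d=O(K^2d/n)\to0.
\]

\begin{lem}\label{key}
Let $1\le k\le n/8$, $N=\binom nk$, $w,c\in Z_k$, and let $\pi$ be uniform on $\Sn$. Then
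\[
\E\Big(\ip{\pi w}c^2-\sum_I(\pi w)_I^2c_I^2\Big)^2\le\frac{23\,k}{nN}\,\|w\|^4\|c\|^4.
\]
\end{lem}

This is used to show that resolvents act like diagonal matrices with i.i.d.\ entries.

\begin{lem}\label{laplace}
Let $1\le k\le n/8$, let $(y_j)$ be at most $p$ independent invariant vectors of $Z_k$, and let $R=(\bI+\sum_jy_j\otimes y_j)^{-1}$, acting on $\Lambda^k$. For every deterministic $w\in Z_k$,
\[
\big|\E e^{-\ip w{Rw}}-\Phi(w)\big|\le C\sqrt{k/n}\,\|w\|^2,\qquad\text{where }\Phi(w)=\prod_I\E e^{-w_I^2R_{II}}.
\]
\end{lem}

The law of $R_{II}$ does not depend on $I$. So $\Phi$, viewed as a function on $\R^N$, is unchanged by \emph{every} signed permutation of the $N$ coordinates. Moreover, since $0\le R_{II}\le1$,
\begin{equation}\label{lip}
|\Phi(w)-\Phi(w')|\le\sum_I|w_I^2-w_I'^2|\le\|w-w'\|\,\|w+w'\|.
\end{equation}

Apply independent uniform signed permutations of $\R^N$ to the $w_l$. Call the results $\tilde w_l$, and let $w_l'=P\tilde w_l$. Then $w_l'/\sqrt{s+b_l}$ is an invariant vector of $Z_k$, and
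\begin{equation}\label{proj}
\E\|\tilde w_l-w_l'\|^2\le Kk/n.
\end{equation}
Following Lindeberg's method, we replace $w_l$ by $w_l'$ for $l=1,\dots,p$ in turn. At step $l$, the matrix $R_l$ built from the other current vectors is independent of $(b_l,w_l,\tilde w_l)$, and Lemma \ref{laplace} applies to it. Let $Y=\ip{w_l}{R_lw_l}$ and $Y'=\ip{w_l'}{R_lw_l'}$. By \eqref{schur}, this step changes $\E\log\det(s+G)$ by
\[
\E\log\frac{s+b_l+Y'}{s+b_l+Y}=\int_0^\infty\E\big[e^{-\theta(s+b_l)}(e^{-\theta Y}-e^{-\theta Y'})\big]\frac{\ud\theta}\theta.
\]
Condition on $(b_l,w_l,\tilde w_l)$ and apply Lemma \ref{laplace} to $\sqrt\theta w_l$ and to $\sqrt\theta w_l'$. Since $\Phi(\sqrt\theta w_l)=\Phi(\sqrt\theta\tilde w_l)$, the bounds \eqref{lip} and \eqref{proj} show that the expectation under the integral has modulus at most $C\theta e^{-\theta s}K\sqrt{k/n}$. So each step costs at most $CK\sqrt{k/n}=o(1)$.

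Furthermore, $G(\tilde w)-G(w')$ is the Gram matrix of the vectors $\tilde w_l-w_l'$. It is nonnegative, with mean trace at most $pKk/n$, so adding it changes $\E\log\det(s+G)$ by at most $pKk/(ns)=o(p)$. Altogether,
\begin{equation}\label{logpot}
\E\int\log(s+x)\,\mu_{G(w)}(\ud x)-\E\int\log(s+x)\,\mu_{G(\tilde w)}(\ud x)\to0\qquad(s>0).
\end{equation}

\begin{lem}\label{shuffled}
Let $N\to\infty$, $p/N\to q<\infty$, and let $(b_l,w_l)_{l\le p}$ be independent in $[0,\infty)\times\R^N$, with $\|w_l\|^2\le N^{1/8}$. Suppose that the law of $(b_l,w_l)$ is preserved by all signed permutations of $w_l$, and that the law of $\pr(b_L,w_L)$ tends to $\nu$. Then \eqref{fix} has a solution for each $s>0$, and $\E\mu_{G(w)}$ converges weakly to a probability measure satisfying \eqref{stj}.
\end{lem}

By this lemma, $\E\mu_{G(\tilde w)}\to\LL_q^\nu$. The functions $x\mapsto\log\frac{s+x}{1+x}$ vanish at infinity. By \eqref{logpot}, every vague limit point of $\E\mu_{G(w)}$ gives them the same integrals as $\LL_q^\nu$. Differentiating in $s$, we see that it has the Stieltjes transform of $\LL_q^\nu$. This proves the theorem.\qed

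\subsection{Proof of Lemma \ref{key}}
Assume $\|w\|=\|c\|=1$. We must bound $\E\ip{\pi w}{B\pi w}^2$ for $B=\Do(c\otimes c)$. The group $\Sn$ acts on matrices by conjugation. We show that, up to a small error, $B$ lies in irreducible representations of dimension much larger than $N$.

Write $B=\sum_{h=1}^kB_h$, where $B_h$ keeps the entries $(I,I')$ with $|I\setminus I'|=h$. The matrices supported on these entries form a representation of $\Sn$. It embeds isometrically and equivariantly into the space $\mathcal F_{k+h}$ of functions of $k+h$ distinct indices (see Section \ref{reps}). To define the embedding, extend the entries antisymmetrically in both multi-indices, evaluate at $((z,x),(z,y))$ with $z\in[n]^{k-h}$ and $x,y\in[n]^h$, and multiply by $\gamma_h=((k-h)!\,h!^2)^{-1/2}$. The image of $B_h$ is
\[
f_h(z,x,y)=\gamma_h\,c(z,x)\,c(z,y).
\]
By Lemma \ref{tuples}, $B_h$ is the orthogonal sum of a part $B_h^+$ of level $k+h$ and a part $B_h^-$ of lower levels, with
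\begin{equation}\label{low}
\Fn{B_h^-}^2\le\frac2n\sum_{j=1}^{k+h}\|D_jf_h\|^2.
\end{equation}
Here $D_j$ sums over the $j$th index, keeping it distinct from the others.

Let $A$ be the $n\times\binom n{k-1}$ matrix with entries $A_{iJ}=c(i,J)$. Then $\Fn A^2=k$, and $\|A\|\le1$ by \eqref{car}. Summing $f_h$ over the first index of $z=(i,z')$ gives $\gamma_h\sum_{i=1}^nc(i,z',x)c(i,z',y)$, since repeated indices contribute zero. The other indices of $z$ give the same norm. Counting orderings, we obtain
\[
\sum_h\ \sum_{j\text{ index of }z}\|D_jf_h\|^2=\sum_{J\ne J'}(A^{\mathsf T}A)_{JJ'}^2\le\|A\|^2\Fn A^2\le k.
\]
Now sum over the first index of $x=(i,x')$, and let $I$ be the set of entries of $(z,y)$. Because $\partial c=0$, the result is
\[
\gamma_h\,c(z,y)\sum_{i\notin I}c(z,i,x')=-\gamma_h\,c(z,y)\sum_{i\in I}c(z,i,x').
\]
If $J$ is the set of entries of $(z,x')$, the last sum is $\pm(A^{\mathsf T}\mathbf 1_I)_J$. Each pair $(I,J)$ with $|I\setminus J|=h$ comes from $(k-h)!\,(h-1)!\,h!$ tuples, and $x$ has $h$ indices. Hence
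\[
\sum_h\ \sum_{j\text{ index of }x}\|D_jf_h\|^2=\sum_Ic_I^2\,\|A^{\mathsf T}\mathbf 1_I\|^2\le k.
\]
The same holds for $y$. Setting $B^\pm=\sum_hB_h^\pm$, we deduce from \eqref{low} that $\Fn{B^-}^2\le6k/n$. As $\dim Z_k\ge7N/8$, Lemma \ref{dim} applied to $\pi w$ gives
\[
\E\ip{\pi w}{B^-\pi w}^2\le\E\|B^-\pi w\|^2\le\frac{\Fn{B^-}^2}{\dim Z_k}\le\frac{48k}{7nN}.
\]
The matrix $B^+$ has Frobenius norm at most $1$. It lies in a sum of irreducible representations with levels in $[k+1,2k]$, and by Lemma \ref{tuples} these have dimension at least $\frac12\binom n{k+1}\ge7nN/(32k)$. Lemma \ref{dim}, applied to $\pi^{-1}B^+\pi$ and tested against $w\otimes w$, gives $\E\ip{\pi w}{B^+\pi w}^2\le32k/(7nN)$. We conclude since $2(48+32)/7<23$.\qed

\subsection{Proof of Lemma \ref{laplace}}
\emph{Off-diagonal entries.} Let $R_j$ be defined as $R$, with $y_j$ omitted. Then
\begin{equation}\label{rankone}
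R=R_j-c_j\otimes c_j,\qquad c_j=\frac{R_jy_j}{\sqrt{1+\ip{y_j}{R_jy_j}}},\qquad\|c_j\|\le1,
\end{equation}
and $c_j$ is an invariant vector of $Z_k$. The Efron-Stein inequality and Lemma \ref{key} yield
\[
\Var\ip w{\Do(R)w}\le\sum_j\E\ip w{\Do(c_j\otimes c_j)w}^2\le\frac{23\,pk}{nN}\|w\|^4.
\]
The symmetric matrix $\E R$ commutes with $\Sn$ and is the identity on $Z_k^\perp$. By irreducibility, $\E R=\bI-\lambda P$ for some $\lambda\in[0,1]$. So $\E\ip w{\Do(R)w}=-\lambda\frac kn\|w\|^2$. Therefore
\[
\Big|\E e^{-\ip w{Rw}}-\E\prod_If_I\Big|\le C\sqrt{k/n}\,\|w\|^2,\qquad\text{where }f_I=e^{-w_I^2R_{II}}.
\]

\emph{Diagonal entries.} Order the sets $I$ arbitrarily. By telescoping,
\begin{equation}\label{tele}
\Big|\E\prod_If_I-\prod_I\E f_I\Big|\le\sum_I\Big|\Cov\Big(f_I,\prod_{J<I}f_J\Big)\Big|.
\end{equation}
We use the covariance formula \eqref{cov} and its notation. For fixed $j$, let
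\[
\xi_I=|R_{II}(y)-R_{II}(y^{\{j\}})|,\qquad\xi_J'=|R_{JJ}(y^{[j-1]})-R_{JJ}(y^{[j]})|.
\]
By \eqref{rankone}, $\sum_I\xi_I\le2$ and $\sum_J\xi_J'\le2$. By invariance, $\E[\xi_I\xi_J']$ is constant on each $\Sn$-orbit of pairs $(I,J)$. If $|I\setminus J|=h\ge1$, this orbit has $N\binom kh\binom{n-k}h\ge N(n-k)$ elements. Hence $\E[\xi_I\xi_J']\le4/(N(n-k))$ for $I\ne J$.

In \eqref{cov}, the increment of $f_I$ is at most $w_I^2\xi_I$ in modulus, and that of $\prod_{J<I}f_J$ is at most $\sum_{J<I}w_J^2\xi_J'$. So the right side of \eqref{tele} is at most $p\|w\|^4/(N(n-k))$. The left side is also at most $1$. It is therefore at most the square root of this bound, which is at most $C\|w\|^2/\sqrt n$.\qed

\subsection{Proof of Lemma \ref{shuffled}}
In this proof $K=N^{1/8}$. Fix $s>0$ and a $1$-Lipschitz function $F:\R\to[-1,1]$. Let $R=(\bI+\sum_lw_l\otimes w_l/(s+b_l))^{-1}$, and write $w=w_L$, $x=R_Lw$ and $\Delta_I=(R_L)_{II}$ for $I\in[N]$. For each $l$,
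\[
R=R_l-\frac{R_lw_l\otimes R_lw_l}{T_l},\qquad\frac{Rw_l}{s+b_l}=\frac{R_lw_l}{T_l}.
\]
Inserting these formulas in $\bI-R=\sum_lRw_lw_l^{\mathsf T}/(s+b_l)$ and averaging over the diagonal, we get the exact identity
\begin{equation}\label{exact}
\E[(1-R_{11})F(R_{11})]=\frac pN\E W,\qquad W=\frac1{T_L}\sum_Iw_Ix_IF(\Delta_I-x_I^2/T_L).
\end{equation}

\emph{Removing the off-diagonal part.} Put $e=\Do(R_L)w$, so that $x_I=\Delta_Iw_I+e_I$, and
\[
T^\circ=s+b_L+\sum_Iw_I^2\Delta_I,\qquad W^\circ=\frac1{T^\circ}\sum_Iw_I^2\Delta_IF(\Delta_I-w_I^2\Delta_I^2/T^\circ).
\]
Consider the three errors
\[
\eta_1=\Big(\sum_Iw_I^2e_I^2\Big)^{1/2},\qquad\eta_2=\Big|\sum_Iw_Ie_I\Big|,\qquad\eta_3=\Big|\sum_Iw_Ie_IF(\Delta_I)\Big|.
\]
Given $L$ and $R_L$, the coordinates of $w$ have independent fair signs, and $\E[w_I^2w_J^2]\le K^2/(N(N-1))$ for $I\ne J$. Since $\Fn{R_L}^2\le N$, expanding the squares gives $\E\eta_i^2\le2K^2/(N-1)$ for $i=1,2,3$. Since $\|x\|^2,\|e\|^2\le K$, we also have $\eta_1\le K$ and
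\begin{gather*}
|1/T_L-1/T^\circ|\le\eta_2/s^2,\qquad\sum_Iw_I^2\,|x_I^2-w_I^2\Delta_I^2|\le2K\eta_1+\eta_1^2\le3K\eta_1,\\
\Big|\sum_Iw_Ie_IF(\Delta_I-x_I^2/T_L)\Big|\le\eta_3+K\eta_1/s.
\end{gather*}
Thus $|W-W^\circ|\le CK^2(\eta_1+\eta_2+\eta_3)$. As $K^3/\sqrt N\to0$, both $W-W^\circ$ and $1/T_L-1/T^\circ$ tend to $0$ in $L^1$.

\emph{Passing to the limit.} Take any subsequence along which the law of $R_{11}$ converges, say to $\rho$. By \eqref{rankone}, omitting one vector changes $\frac1N\sum_IF(R_{II})$ by at most $1/N$. By the Efron-Stein inequality, this average has variance at most $p/N^2$. As $F$ is arbitrary, the empirical law $\hat\rho$ of the $\Delta_I$ tends to $\rho$ in probability.

We claim that, jointly with the profile and in the notation \eqref{QT},
\[
\Theta:=\sum_Iw_I^2\,\delta_{(w_I^2,\Delta_I)}\ \longrightarrow\ g\,(\delta_0\times\rho)+\sum_{j\ge1}a_j\delta_{(a_j,r_j)}
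\]
in law, for the weak topology on finite measures. Condition on $\pr(b_L,w)$ and $\hat\rho$. By Skorokhod's representation, we may treat them as deterministic and convergent. The ordered weights $w_I^2$ are then matched with the values $\Delta_I$ by a uniform permutation. For fixed $h$, the $h$ heaviest atoms converge in law to $\sum_{j\le h}a_j\delta_{(a_j,r_j)}$. The other weights are at most $\|w\|^2/h$, and their sum tends to $m-\sum_{j\le h}a_j$. For continuous $f$, the sum of $w_I^2f(\Delta_I)$ over these other indices has mean tending to $(m-\sum_{j\le h}a_j)\int f\,\ud\rho$. Its variance is at most $\|f\|_\infty^2\|w\|^4/h$, because draws without replacement are negatively correlated. Letting $N\to\infty$ and then $h\to\infty$ proves the claim.

Now $T^\circ=s+b_L+\int r\,\Theta(\ud a,\ud r)$ and $T^\circ W^\circ=\int rF(r-ar^2/T^\circ)\,\Theta(\ud a,\ud r)$. So $1/T^\circ$ and $W^\circ$ are continuous functions of $(b_L,\Theta)$, bounded by $1/s$ and $1$. The limit of \eqref{exact} is therefore \eqref{fix}, and by \eqref{schur},
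\[
\E\int\frac{\mu_{G(w)}(\ud x)}{s+x}=\E\frac1{T_L}\to\E\frac1T.
\]
By Lemma \ref{unique}, $\rho$ does not depend on the subsequence. Finally, $Q\le m$ implies $s\E[1/T]\to1$ as $s\to\infty$, so no mass escapes to infinity.\qed

\subsection{Proof of Corollary \ref{lind}}
It suffices to show that, for $M=\COV$ and in probability,
\begin{equation}\label{goal}
\|v\|^2\to\beta,\qquad\|\partial v\|^2\to\alpha,\qquad\|\partial v\|_\infty+\|Pv\|_\infty\to0.
\end{equation}
Indeed, the limit profiles for both matrices then follow from \eqref{hodge}, and Theorem \ref{main} applies. If $p\not\to\infty$, we are in regime (A) with $q=0$. The limit is then a Dirac mass, so the convergence of $\E\mu_M$ is enough.

Let $\E_i$ integrate out the $i$th argument, and let $\psi_i=\E_i\phi$. By antisymmetry, $\E_i\E_j\phi=0$ for $i\ne j$. So the $\psi_i$ are orthogonal in $L^2$, their sum is the projection of $\phi$ on their span, and
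\begin{equation}\label{bessel}
\Big\|\sum_i\psi_i\Big\|_2^2=\sum_i\|\psi_i\|_2^2=d\E\psi^2\le\|\phi\|_2^2.
\end{equation}
Choose $\eps_n\to0$ so slowly that replacing $\phi$ by $\phi\mathbf 1_{\phi^2\le\eps_nn/d}$ changes it by $o(1)$ in $L^2$. This changes $v$ by $o(1)$ in $L^2$, and it preserves $\beta$ and, by \eqref{bessel}, $\alpha$. So we may assume $\frac dn\|\phi\|_\infty^2\le\eps_n$.

For a symmetric kernel $H$ of order $d$, let $\mathsf U(H)$ be its U-statistic on one sample. Let $H_j$ be the sum of the terms of its Hoeffding decomposition that involve exactly $j$ arguments. Hoeffding's variance formula \cite{Lee} reads
\begin{equation}\label{hoef}
\Var\mathsf U(H)=\sum_{j=1}^d\binom dj\binom nj^{-1}\|H_j\|_2^2\le\sum_{j=1}^d(d/n)^j\|H_j\|_2^2.
\end{equation}
In particular, $\|v\|^2=\mathsf U(\phi^2)$ has variance at most $\frac dn\E\phi^4=O(\eps_n)$, and tends to $\beta$.

Now take $H=\sum_i\psi_i^2$. For $f=H_j$, we have $\sum_i\|f-\E_if\|_2^2=j\|f\|_2^2$ and
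\[
\|f\|_2^2=\E[fH]=\sum_i\E[(\E_if)\psi_i\phi]=\E\Big[f\phi\sum_i\psi_i\Big]-\sum_i\E[(f-\E_if)\psi_i\phi].
\]
By the Cauchy-Schwarz inequality and \eqref{bessel}, $\|H_j\|_2\le(1+\sqrt j)\|\phi\|_\infty\|\phi\|_2$. So \eqref{hoef} gives $\Var\mathsf U(H)=O(\eps_n)$, and $\mathsf U(H)\to\alpha$.

With $n'=n-d+1$ and $\sfX=\sfX(L)$, we have
\[
(\partial v)_J=\binom n{d-1}^{-1/2}\sqrt{\frac{dn'}n}\;\frac1{n'}\sum_{i\notin J}\phi(\sfX_i,\sfX_J).
\]
Let $z_J=\binom n{d-1}^{-1/2}\sqrt d\,\psi(\sfX_J)$. Conditioning on $\sfX_J$ gives $\E\|\partial v-\sqrt{n'/n}\,z\|^2\le\frac dn\E\phi^2\to0$. Since $\|z\|^2=\mathsf U(H)$ and $\|z\|_\infty^2\le\eps_n$, the claims on $\partial v$ follow. Finally, the rows of the projection $\bI-P$ have norm $\sqrt{d/n}$, so $\|Pv\|_\infty\le\|v\|_\infty+\sqrt{d/n}\,\|v\|\to0$. This proves \eqref{goal}.\qed

\subsection{Proof of Corollary \ref{iff}}
Sufficiency follows from Theorem \ref{main}. For necessity, let $\nu_0$ be the Dirac mass at $(1-t,t,0)$ in regime (A), and at $(0,t,0)$ in regime (B). By Theorem \ref{main}, every limit point $\nu$ of the laws of the profiles satisfies $\LL_q^\nu=\LL_q^{\nu_0}$. By compactness, it is enough to deduce that $\nu=\nu_0$. We do so by expanding \eqref{stj} as $s\to\infty$.

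Put $c=b+m\le1$, $\tau=\E m$, $\tau_2=\E m^2$ and $\kappa=\E\sum_ja_j^2$. Let $u=1-r_0$, $\bar u=\E u$ and $U=m-Q\in[0,1]$. Then $T=s+c-U$, and
\[
\E U=\tau\bar u,\qquad\E[mU]=\tau_2\bar u,\qquad\E U^2=\tau_2\bar u^2+\kappa\Var u.
\]
Equation \eqref{fix} with $F=1$ gives $\bar u=q\E[(m-U)/T]=q\tau/s+O(s^{-2})$, whence
\[
\E\frac1T=\frac1s-\frac{\E c}{s^2}+\frac{\E c^2+q\tau^2}{s^3}+O(s^{-4}).
\]
In regime (B), $c=m$, and comparison with $\nu_0$ gives $\E m=t$ and $\E m^2=t^2$, so $c=t$ a.s. In regime (A), $c=1$ a.s. In both cases, $c$ is the same constant under $\nu$ and $\nu_0$.

Set $x=1/(s+c)$, so that $1/T=x/(1-xU)$. Equation \eqref{fix} with $F(r)=1-r$ gives
\[
\E u^2=qx\big(\tau(\bar u-\E u^2)+\kappa x\E r_0^3\big)(1+O(x)).
\]
So $\E u^2=O(x^2)$, and then $\E u^2=(q^2\tau^2+q\kappa)x^2+O(x^3)$. It follows that $\E U^2=(q^2\tau^2\tau_2+q\kappa^2)x^2+O(x^3)$. Returning to $F=1$, we get $\bar u=qx(\tau-\tau\bar u+x\tau_2\bar u)+O(x^4)$. Hence
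\begin{align*}
\E\frac1T&=x+x^2\tau\bar u+x^3\E U^2+O(x^6)\\
&=x+q\tau^2x^3-q^2\tau^3x^4+(q^3\tau^4+2q^2\tau^2\tau_2+q\kappa^2)x^5+O(x^6).
\end{align*}
Comparison with $\nu_0$ gives $\tau=t$ and $2q^2t^2\Var m+q\kappa^2=0$. So $a=0$ and $m=t$ a.s.\ (if $t=0$, the latter follows from $\tau=0$). That is, $\nu=\nu_0$.\qed

\section{Appendix}

\subsection{The distributions $\LL_q^\nu$ and $\MP_q^{\alpha,b}$}\label{laws}

\begin{lem}\label{unique}
For given $q,\nu,s$, equation \eqref{fix} has at most one solution $\rho$.
\end{lem}

\begin{proof}
For any law $\rho$ on $[0,1]$, put $\zeta_j=a_j/(T-a_jr_j)$, which is independent of $r_j$. Let $S\in[0,\infty]$ be $q\E[g/T]$ plus the sum of the points of a Poisson process with intensity $q\sum_j\mathbb P(\zeta_j\in\cdot)$. Let $\mathcal T\rho$ be the law of $1/(1+S)$. Increasing the $r_i$ decreases $g/T$ and the $\zeta_j$, so $\mathcal T$ preserves the stochastic order.

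Let $\rho$ solve \eqref{fix}. Taking $F(r)=(1-r/\eps)_+$ and $\eps\to0$, dominated convergence gives $\rho(\{0\})=0$. Next take $F(r)=r^{-1}e^{-\theta(1/r-1)}$, with $\theta>0$. As $(r_j-a_jr_j^2/T)^{-1}=1/r_j+\zeta_j$, the function $\mathcal L(\theta)=\E e^{-\theta(1/r_0-1)}$ satisfies
\[
-\mathcal L'(\theta)=q\,\mathcal L(\theta)\E\Big[\frac gT+\sum_j\zeta_je^{-\theta\zeta_j}\Big],\qquad\mathcal L(0+)=1.
\]
Integrating, we find $\mathcal L(\theta)=\E e^{-\theta S}$. Thus $\rho=\mathcal T\rho$.

By monotonicity, the laws $\rho^{(i)}=\mathcal T^i\delta_1$ decrease to a law $\rho^{(\infty)}\ge\rho$. In particular, none has an atom at $0$. For each $j$, couple the corresponding variables monotonically through their quantiles. The Mecke formula \cite[Th.~4.1]{LP}, applied to $\E[S/(1+S)]$, gives
\[
1-\E r_0^{(i+1)}=q\E\Big[\frac{g\E r_0^{(i+1)}}{T^{(i)}}+\sum_j\frac{a_jr_j^{(i+1)}}{T^{(i)}-a_jr_j^{(i)}+a_jr_j^{(i+1)}}\Big]\ge q\E\frac{Q^{(i+1)}}{T^{(i)}}.
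\]
Let $i\to\infty$. Since $Q/(s+b+Q)$ increases with $Q$, and by \eqref{fix} with $F=1$,
\[
1-\E r_0^{(\infty)}\ge q\E[Q^{(\infty)}/T^{(\infty)}]\ge q\E[Q/T]=1-\E r_0.
\]
Together with $\rho^{(\infty)}\ge\rho$, this forces $\rho=\rho^{(\infty)}$, which was defined without reference to $\rho$.
\end{proof}

The existence of $\rho$ and $\LL_q^\nu$ follows from Lemma \ref{shuffled}, whose hypotheses can be met for every $(q,\nu)$. Indeed, for even $N$, draw a profile from $\nu$. Let $w$ consist of $\sqrt{a_1},\dots,\sqrt{a_{N/2}}$ and of $N/2$ equal coordinates chosen so that $\|w\|^2=m$. Set it to $0$ if $m>N^{1/8}$, apply a uniform signed permutation, and take $p=\lfloor qN\rfloor+1$ independent copies.

The MP law $\MP_q$ has mean $1$ and variance $q$, with $\MP_0=\delta_1$. The transform $\sigma=\int(s+x)^{-1}\MP_q^{\alpha,b}(\ud x)$ is the only positive solution of
\[
1/\sigma=s+b+\alpha/(1+q\alpha\sigma);
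\]
see \cite{MP,BS}. If $\nu$ is the Dirac mass at $(b,\alpha,0)$, then \eqref{fix} is solved by $\rho=\delta_r$, where $r\in(0,1]$ satisfies $1-r=q\alpha r/(s+b+\alpha r)$. Then $1/r=1+q\alpha/T$, so $1/T=\sigma$ and $\LL_q^\nu=\MP_q^{\alpha,b}$. For $q=0$ and any $\nu$, we have $\rho=\delta_1$, and $\LL_0^\nu$ is the law of $b+m$.

\subsection{Representations of the symmetric group}\label{reps}

\begin{lem}\label{dim}
Let $y$ be an invariant square integrable vector in an orthogonal representation of $\Sn$ whose irreducible components all have dimension at least $D$. Then $\|\E[y\otimes y]\|\le\E\|y\|^2/D$.
\end{lem}

\begin{proof}
The nonnegative matrix $\E[y\otimes y]$ has trace $\E\|y\|^2$. Its eigenspaces are subrepresentations, so each eigenvalue has multiplicity at least $D$.
\end{proof}

Let $V_\lambda$ be the irreducible representation attached to the partition $\lambda$ of $n$, and call $n-\lambda_1$ its \emph{level}. Let $\mathcal F_\ell$ be the Euclidean space of functions on $\ell$-tuples of distinct elements of $[n]$, and let $D_j:\mathcal F_\ell\to\mathcal F_{\ell-1}$ sum over the $j$th argument. The eigenvalue computation below is that of Araujo and Bratten \cite{AB} for arrangement graphs. The classical facts we use are in \cite{FH}.

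\begin{lem}\label{tuples}
Let $1\le\ell\le n/3$. The irreducible components of $\mathcal F_\ell$ have level at most $\ell$, and those of level $\ell$ have dimension at least $\frac12\binom n\ell$. The projection $f^-$ of $f\in\mathcal F_\ell$ on the levels below $\ell$ satisfies
\[
(n-2\ell+1)\|f^-\|^2\le\sum_{j=1}^\ell\|D_jf\|^2.
\]
\end{lem}

\begin{proof}
Through $\pi\mapsto(\pi(1),\dots,\pi(\ell))$, view $\mathcal F_\ell$ as the functions on $\Sn$ that are right invariant under the permutations of $\{\ell+1,\dots,n\}$. By Pieri's rule, it decomposes under $\Sn\times\mathfrak S_\ell$ as $\bigoplus V_\lambda\otimes V_\mu$. The sum runs over the pairs $\mu\subset\lambda$ with $|\mu|=\ell$ such that the $n-\ell$ boxes of $\lambda/\mu$ lie in distinct columns. In particular $\lambda_1\ge n-\ell$.

The nonnegative operator $\sum_jD_j^*D_j$ is $\ell\bI$ plus the sum of the right translations by the transpositions $(j\ i)$ with $j\le\ell<i$. These are all the transpositions, except those within $[\ell]$ and those within its complement. By Frobenius' formula, the sum of all transpositions acts on $V_\lambda$ as the sum, over the boxes of $\lambda$, of the column number minus the row number. Let the boxes of $\lambda/\mu$ have columns $x_1<\dots<x_{n-\ell}$ and rows $y_1,\dots,y_{n-\ell}$. Then our operator acts on $V_\lambda\otimes V_\mu$ as
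\[
\ell+\sum_i(x_i-y_i)-\binom{n-\ell}2=\Big(\ell-\sum_i(y_i-1)\Big)+\sum_i(x_i-i).
\]
The first term on the right is nonnegative, because the boxes above those of $\lambda/\mu$ belong to $\mu$. Also $x_i\ge i$ for all $i$. If $\lambda_1>n-\ell$, some nonempty column of $\lambda$ lies entirely in $\mu$, and its number is at most $\ell$. Then $x_i\ge i+1$ for all $i\ge\ell$, and the eigenvalue is at least $n-2\ell+1$. This proves the inequality.

Finally, let $\lambda_1=n-\ell$. Take a standard tableau of shape $(n-\ell,\ell)$, cut its second row into consecutive pieces of lengths $\lambda_2,\lambda_3,\dots$, and stack them. This is an injection into the standard tableaux of shape $\lambda$. So $\dim V_\lambda\ge\binom n\ell-\binom n{\ell-1}\ge\frac12\binom n\ell$.
\end{proof}

\subsection{Approximation and concentration inequalities}
For symmetric $p\times p$ matrices $A,B$, the Kolmogorov distance $d_{\mathrm K}$ and the L\'evy distance $d_{\mathrm L}$ satisfy \cite[Th.~A.43, Cor.~A.41]{BS}
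\begin{equation}\label{approx}
d_{\mathrm K}(\mu_A,\mu_B)\le\frac{\operatorname{rank}(A-B)}p,\qquad d_{\mathrm L}(\mu_A,\mu_B)^3\le\frac{\Fn{A-B}^2}p.
\end{equation}

Let $f,h$ be bounded functions of a finite family $y=(y_j)$ of independent variables. The Efron-Stein inequality states that $\Var f\le\sum_j\E(f-f_j)^2$ whenever $f_j$ does not depend on $y_j$. McDiarmid's inequality states that $\mathbb P(|f-\E f|\ge\eps)\le2\exp(-2\eps^2/\sum_j\sigma_j^2)$ if changing $y_j$ moves $f$ by at most $\sigma_j$. Both are in \cite{BLM}.

Lastly, let $y'$ be an independent copy of $y$, and let $y^A$ be $y$ with $y_j$ replaced by $y_j'$ for $j\in A$. We use the following formula, a form of an identity of Chatterjee \cite{Cha}:
\begin{equation}\label{cov}
\Cov(f,h)=\frac12\sum_j\E\big[(f(y)-f(y^{\{j\}}))(h(y^{[j-1]})-h(y^{[j]}))\big].
\end{equation}
To check it, telescope $\E[f(y)(h(y)-h(y'))]$ and exchange $y_j$ with $y_j'$ in the $j$th term.

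\end{document}
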